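# Where Do the Extremes Come From? Heavy-Tailed Diffusion as a Rejection Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Lévy Probabilistic Models (DLPM) use $\alpha$-stable noise, and their ability to generate extremes is commonly attributed to a match between $\alpha$ and the tail index $\gamma$ of the data. We compute the tail that the sampler produces, uniformly over noise schedules. With the optimal denoiser for the unsquared loss, DLPM acts as a rejection sampler on the large jumps of its own noise. As the schedule is refined, it recovers the tail index, tail constant and angular law of the target, for every $\alpha\in(0,2)$ and $\gamma>0$. A mismatch only costs steps, and we determine how many. Initialization has a more lasting effect. Beyond the terminal noise scale, the standard initialization multiplies tail probabilities by $\Gamma(\alpha/2)/(\Gamma(\alpha)\Gamma(1-\alpha/2))$, about $0.12$ at $\alpha=1.8$, however long the horizon. A one-line change removes this factor.

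## 1 Introduction

*Where do the extreme samples of a heavy-tailed diffusion come from?* The noise supplies large values and the network is trained to remove them. Some survive, and there is no evident reason why they should do so with the right frequency.

The benchmark of Cherkaoui, Halconruy and Ocello (2026a) makes this question concrete. They compare DLPM (Shariatian et al., 2025) with a *zero-network control*, which retains the sampler and switches off the network. Performance is measured by the Tail Coverage Error (TCE), an absolute log-ratio of generated and true exceedance probabilities. Their theory, in total variation, combines an exponentially small initialization error with a training error proportional to the number of steps $T$. An additive bound of this kind gives no control on TCE once the exceedance probability falls below the bound.

**Tails of stable generative models.** The closest result is due to Hammani and Boyer (2026). For continuous-time stable dynamics with exact score and fixed horizon, they show that the output inherits the tail index of the noise. Correct extreme quantiles then require $\alpha=\gamma$, and agreement of the tail constants is a further condition. Appendix A discusses other related work.

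**Contributions.** We address the following question:

> *Which jumps of the noise does DLPM keep, and does it keep the right number?*

- *The selection rule.* Let $\nu$ be the Lévy density of the noise. The posterior geometric median keeps a large jump $y$ when the noise clock is below $\pi_{\rm data}(y)/\nu(y)$, and erases it otherwise (Proposition 2.1).
- *The generated tail.* For every denoiser of this threshold type, we factor the generated tail into training, schedule and initialization terms, with no restriction on $T$ (Theorem 2.1).
- *The cost of mismatch.* Relative accuracy $\varepsilon$ on a wide range of levels $[r_0,r_1]$ takes of order $\varepsilon^{-1}|\alpha-\gamma|\log(r_1/r_0)$ steps (Theorem 2.2).
- *The role of the loss.* With the posterior mean, a fraction at least $1-1/\alpha$ of the tail is lost, even when $\alpha=\gamma>1$ (Proposition 2.2).

***Main insight.*** For threshold denoisers, **the trade-off between initialization and training is reversed in the tail**. Training errors do not accumulate over the steps, while a longer horizon moves the initialization error further out without reducing it.

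## 2 Tail error decomposition

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(c,a)$ for a closed ball, $\phi_v$ for the density of $\mathcal N(0,v\mathbf I_d)$, and $\pi=\pi_{\rm data}$. We fix $d\ge1$ and $\alpha\in(0,2)$, and set $\beta=\alpha/2$. Constants $c,C$ never depend on the schedule.

### 2.1 The DLPM sampler and its denoiser

**Forward dynamics.** The forward marginals of DLPM are those of $a_tY_0+b_tL_1$, where $L$ is the isotropic stable process with $\mathbb Ee^{i\xi\cdot L_u}=e^{-u|\xi|^\alpha}$. After division by $a_t$, the chain is $Y_0+L_{\tau_t}$ with $\tau_t=(b_t/a_t)^\alpha$. A *schedule* is therefore a grid $0=\tau_0<\dots<\tau_T$. We set
$$\sigma=\tau_T^{1/\alpha},\qquad \lfloor u\rfloor=\max\{\tau_t:\tau_t\le u\}.$$
Thus $1/\sigma$ is the terminal signal-to-noise ratio, and $\lfloor\cdot\rfloor$ rounds down *to the schedule*.

The process $L$ is a Brownian motion run along a subordinator $S$ with $\mathbb Ee^{-\lambda S(u)}=e^{-u(2\lambda)^\beta}$. The Lévy measure of $S$ and the Lévy density of $L$ are
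$$\mu(ds)=\frac{2^\beta\beta}{\Gamma(1-\beta)}s^{-1-\beta}ds,\qquad \nu(y)=\int\phi_s(y)\,\mu(ds)=c_{d,\alpha}|y|^{-d-\alpha}.$$

**Reverse dynamics.** The sampler draws $S_t=S(\tau_t)$, sets $\omega_t=1-S_{t-1}/S_t$, and iterates
$$Z_{t-1}=(1-\omega_t)Z_t+\omega_tD_{\tau_t}(Z_t)+\sqrt{\omega_tS_{t-1}}\,G_t,\qquad t=T,\dots,1. \tag{1}$$
The output is $Z_0$. Here $G,G_1,\dots,G_T$ are independent standard Gaussian vectors, and $D_{\tau_t}(y)=y-\tau_t^{1/\alpha}\hat\epsilon_t(a_ty)$ is the denoiser associated with the noise predictor $\hat\epsilon_t$. We consider two initializations:

- *standard*, as in Shariatian et al. (2025): $Z_T=\sqrt{S'}\,G$, with $S'$ an independent copy of $S_T$;
- *coupled*: $Z_T=\sqrt{S_T}\,G$.

Both give $Z_T$ the same stable law.

**Assumption 2.1 (Target tail).** Outside some ball, $\pi$ has a density whose ratio to
$$g(y)=|y|^{-d-\gamma}h(y/|y|)$$
tends to $1$ as $|y|\to\infty$. Here $\gamma>0$, and $h$ is continuous and positive on the unit sphere.

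Nothing is assumed about the bulk of $\pi$.

**Training objective.** The DLPM loss at one step is $\mathbb E[\mathbb E(|\hat\epsilon_t-\epsilon_t|^2\mid S)^{1/2}]$, where $\epsilon_t$ is the true noise. When the inner expectation is estimated from a single draw, this becomes the unsquared loss $\mathbb E|\hat\epsilon_t-\epsilon_t|$, which is the version we study. Its pointwise minimizer is a *posterior geometric median*,
$$D^\star_\tau(y)\in\arg\min_z\int|z-x|\,p_\tau(y-x)\,\pi(dx),$$
where $p_\tau$ is the density of $L_\tau$. Any measurable selection may be used.

**Assumption 2.2 (Threshold denoiser).** There is a continuous $\theta:\mathbb R^d\setminus\{0\}\to(0,\infty)$, homogeneous of degree $\alpha-\gamma$, a constant $C_0$, and for each $\varepsilon\in(0,1)$ a constant $C_\varepsilon\ge C_0$, such that for all $\tau>0$ and $y$:

- **(D1)** $|D_\tau(y)|\le\max(C_0,\ |y|+C_0\tau^{1/\alpha})$;
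- **(D2)** $|D_\tau(y)|\le C_\varepsilon$ if $|y|\le1$ or $\tau\ge(1+\varepsilon)\theta(y)$;
- **(D3)** $|D_\tau(y)-y|\le C_\varepsilon\tau^{1/\alpha}$ if $|y|\ge C_\varepsilon$ and $\tau\le(1-\varepsilon)\theta(y)$.

**Proposition 2.1 (The median is a threshold denoiser).** Under Assumption 2.1, $D^\star$ satisfies Assumption 2.2 with $\theta=\theta^\star:=g/\nu$.

A large observation $y$ has two explanations. It is either a noise jump, with likelihood about $\tau\nu(y)$, or an extreme data point, with likelihood about $g(y)$. The median selects the more likely one.

### 2.2 Tail error of DLPM

Fix a Borel set $B\subset\{|y|\ge1\}$ with positive Lebesgue measure and Lebesgue-null boundary. We study the *coverage ratio*
$$R(r)=\frac{\mathbb P(Z_0\in rB)}{\pi(rB)}.$$
We let $r\to\infty$ and allow the schedule, including $T$, to depend on $r$ arbitrarily. When $\gamma=\alpha$, the function $\theta$ may be constant and coincide with a grid point, which we exclude.

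**Assumption 2.3 (No ties).** If $\gamma=\alpha$, then
$$\lim_{\varepsilon\to0}\limsup_{r\to\infty}\int_{|y|=1}\big(\lfloor(1+\varepsilon)\theta(y)\rfloor-\lfloor(1-\varepsilon)\theta(y)\rfloor\big)\,dy=0.$$

This holds if $\tau_1\to0$ and $\max_{t\ge2}\tau_t/\tau_{t-1}\to1$. It also holds for a fixed schedule when every set $\{\theta=\tau_t\}$ is null on the sphere. For $\gamma\ne\alpha$ there is no condition.

**Theorem 2.1 (Tail law of DLPM).** Suppose that Assumptions 2.2 and 2.3 hold. For the standard initialization, suppose also that $\tau_T/r^{\alpha-\gamma}\to\infty$. Then
$$\mathbb P(Z_0\in rB)=\int_{rB}\Phi(|y|/\sigma)\,\lfloor\theta(y)\rfloor\,\nu(y)\,dy+o(r^{-\gamma}). \tag{2}$$
For the coupled initialization, $\Phi\equiv1$. For the standard one, $\Phi$ is the bounded function in (6), which depends only on $(\alpha,d)$ and satisfies
$$\Phi(0+)=1,\qquad \Phi(\infty)=\kappa_\alpha:=\frac{\Gamma(\alpha/2)}{\Gamma(\alpha)\,\Gamma(1-\alpha/2)}.$$

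Equation (2) describes rejection sampling. The noise proposes jumps $y$ at clock values $u$ with intensity $du\,\nu(y)dy$, and the denoiser keeps those with $u\le\lfloor\theta(y)\rfloor$. For the median and a fine schedule, the retained intensity is $\theta^\star\nu=g$, so the noise law cancels.

Under Assumption 2.1, let $\xi$ have density proportional to $g\mathbf 1_B$. Since $\pi(rB)\sim r^{-\gamma}\int_Bg$, equation (2) becomes
$$R(r)=\mathbb E\Bigg[\underbrace{\frac{\theta(\xi)}{\theta^\star(\xi)}}_{\text{training}}\ \underbrace{\frac{\lfloor\theta(r\xi)\rfloor}{\theta(r\xi)}}_{\text{schedule}}\ \underbrace{\Phi\Big(\frac{r|\xi|}{\sigma}\Big)}_{\text{initialization}}\Bigg]+o(1). \tag{3}$$

**Corollary 2.1 (Exact tails and the initialization factor).** Let Assumption 2.1 hold and $D=D^\star$. Suppose that $\tau_1\ll r^{\alpha-\gamma}\ll\tau_T$ and $\max_{t\ge2}\tau_t/\tau_{t-1}\to1$.

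1. With the coupled initialization, $R(r)\to1$.
2. With the standard initialization, $R(r)\to1$ if $r/\sigma\to0$, and $R(r)\to\kappa_\alpha$ if $r/\sigma\to\infty$.

In particular, consider any sequence of schedules, indexed by $n$, with $\tau_1\to0$, $\tau_T\to\infty$ and $\max_{t\ge2}\tau_t/\tau_{t-1}\to1$. For both initializations and all $(\alpha,\gamma)$,
$$\lim_{r\to\infty}\limsup_{n\to\infty}|R_n(r)-1|=0.$$
For the standard initialization and $\gamma=\alpha$, the other order of limits gives
$$\lim_{n\to\infty}\limsup_{r\to\infty}|R_n(r)-\kappa_\alpha|=0.$$

Since $B$ is arbitrary, the limit $R\to1$ recovers the index, the constant and the angular law together.

### 2.3 Trade-off between tail matching and the number of steps

**Theorem 2.2 (Cost of a mismatch).** Let Assumption 2.1 hold, with $D=D^\star$ and the coupled initialization. For each $\varepsilon\in(0,1/6)$ there is $r_\varepsilon$ with the following property. For $r_\varepsilon\le r_0<r_1<\infty$, let $T^\star$ be the least number of steps of a schedule with $\sup_{r\in[r_0,r_1]}|R(r)-1|\le\varepsilon$. Then
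$$\frac{\Lambda}{6\varepsilon}-1\le T^\star\le C\,\frac{\Lambda+\log(1/\varepsilon)}{\varepsilon},\qquad \Lambda=|\alpha-\gamma|\log\frac{r_1}{r_0},$$
where $C$ depends only on $(d,\alpha,\gamma,h,B)$. If $\gamma=\alpha$, the upper bound holds with $\Lambda=0$ and $r_1=\infty$.

Matching thus allows one finite schedule to serve all large levels. Without it, the number of steps grows logarithmically with the range to be covered.

**The median is essential.** The posterior mean averages the two explanations of a large observation, and so shrinks the jump.

**Proposition 2.2 (The mean undercovers).** Let Assumption 2.1 hold with $\gamma=\alpha\in(1,2)$. Take $D$ to be the posterior mean, the coupled initialization, and $B=\{|y|>1\}$. For every fixed schedule, $\limsup_{r\to\infty}R(r)\le1/\alpha$.

**Scope of the decomposition.** The training factor in (3) depends only on where the threshold is placed. The errors permitted by (D1)–(D3) may occur at every step and still leave no trace, however large $T$ is. On the other hand, exponential growth of $\sigma$ with $T$ pushes the initialization defect exponentially far out but leaves its size $\kappa_\alpha$ unchanged.

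These statements are asymptotic in $r$ at fixed dimension. They make no claim about the bulk, and we do not prove that a network trained on finitely many samples satisfies Assumption 2.2.

## 3 Consequences for the benchmark

We report no new experiments, but (3) can be evaluated in the synthetic setting of Cherkaoui et al. (2026a). The population coordinate TCE is the average of $|\log R|$ over the sets $B=\{|y_i|>1\}$, each taken at its reference quantile. The zero-network control is $D_\tau(y)=y$, the rule that keeps every jump.

**Mismatch.** That benchmark uses $\alpha=1.8$ and $\gamma=1.7$. Four decades of exceedance probability correspond asymptotically to $\Lambda=\log(10^4)/17\approx0.54$, so the mismatch costs few steps. This is consistent with the authors' suggestion that the poor coverage they observe comes partly from estimation.

**Initialization.** In the regime $r\gg\sigma$ of Corollary 2.1, the limiting TCE is as follows.

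| $\alpha$ | 1 | 1.5 | 1.7 | 1.8 | 1.9 |
|---|---|---|---|---|---|
| $\kappa_\alpha$ | 1 | 0.381 | 0.197 | 0.121 | 0.055 |
| TCE, standard | 0 | 0.96 | 1.63 | 2.12 | 2.90 |
| TCE, coupled | 0 | 0 | 0 | 0 | 0 |

When $\sigma$ is large, this regime may lie beyond the quantiles that an experiment can reach.

## 4 Conclusion

With the unsquared loss, DLPM produces extremes by thinning the jumps of its noise, and the optimal denoiser thins them by exactly the right amount. **Tail matching affects the number of steps required, but not which tails can be recovered.** Two directions follow.

*Training.* Tail accuracy reduces to locating the boundary $\tau=\theta^\star(y)$. The rate at which networks learn this boundary remains open.

*Correction at inference time.* Given a tail estimate $\hat g$ of the form in Assumption 2.1, clip a pretrained denoiser to a large ball, and return $y$ whenever $y$ lies outside that ball and $\tau\le\hat g(y)/\nu(y)$. The result is a threshold denoiser. By Theorem 2.1, it generates the tail $\hat g$ under the coupled initialization and a fine schedule.

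## A Related work

**Heavy-tailed generative models.** Yu and Yu (2026) and Cherkaoui et al. (2026a) give total variation bounds for heavy-tailed targets. Jaini et al. (2020) show that Lipschitz triangular flows are limited by the tails of their source. Cherkaoui et al. (2026b) correct tails by a radial map applied after training.

Hammani and Boyer (2026) analyze the reverse equations of Popov et al. (2025), whose drift is determined by the posterior mean, for asymptotically radial targets. They take the tail limit at fixed horizon. We treat the discrete DLPM chain with anisotropic targets, and let the level and the schedule vary jointly. The samplers differ, so the two sets of results are compatible.

**Medians and thinning.** Heilmann and Ochs (2026) identify the minimizer of the unsquared flow-matching loss as a conditional geometric median. With Gaussian noise they use it to suppress contamination, and they point out that the generated law is hard to describe. Our results show that with stable noise the same loss preserves power-law tails.

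Several ingredients are classical: the resolution of prior–likelihood conflict by tail weight (Dawid, 1973; O'Hagan, 1979), thresholding by posterior medians (Johnstone and Silverman, 2004), rejection of Lévy jumps (Rosiński, 2001), and the one-big-jump principle (Hult and Lindskog, 2005). To our knowledge, it has not been observed that DLPM combines them into a correctly normalized sampler.

## B Proofs of the main results

Facts (F1)–(F5) are stated in Appendix C.

### B.1 Proof of Proposition 2.1

Write $\ell=\tau^{1/\alpha}$, $\theta=\theta^\star$, and $\pi_y(dx)=p_\tau(y-x)\pi(dx)$ for the unnormalized posterior.

**Near region.** Fix $A\ge1$ and suppose $|y|\le A(1+\ell)$. Choose $a_0$ with $\pi(\mathbb B(0,a_0))\ge1/2$. By (F3), $p_\tau(y-x)\ge c_A\tau(1+\ell)^{-d-\alpha}$ for $|x|\le a_0$.

For $|x|\ge2A+1$ we have $\ell+|y-x|\ge(1+\ell)/2$, as one sees by treating $\ell\ge1$ and $\ell<1$ separately. For such $x$, $p_\tau(y-x)\le C\tau(1+\ell)^{-d-\alpha}$. Hence some ball $\mathbb B(0,a)$, with $a$ independent of $(\tau,y)$, has posterior mass at least $3/4$. By (F5), $D^\star$ is bounded on this region.

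**Far region.** Fix $b\ge1$. As $|y|/(1+\ell)\to\infty$, (F3) and Assumption 2.1 give
$$\pi_y(\mathbb B(0,b))=(1+o(1))\,\tau\nu(y)\,\pi(\mathbb B(0,b)),\qquad \pi_y(\mathbb B(y,b\ell))=(1+o(1))\,g(y)\,\mathbb P(|L_1|\le b).$$
Splitting at $|x|=|y|/2$, the mass outside these two balls is at most
$$C\tau\nu(y)\,\pi(|x|>b)+Cg(y)\,\mathbb P(|L_1|>b),$$
with $C$ independent of $b$. So for each $\delta>0$ there are $b$ and $A$ such that, if $|y|>A(1+\ell)$, the two balls are disjoint and their posterior masses satisfy
$$\Big|w_0-\frac{\tau}{\tau+\theta(y)}\Big|\le\delta,\qquad\Big|w_1-\frac{\theta(y)}{\tau+\theta(y)}\Big|\le\delta. \tag{4}$$

**Conditions (D2) and (D3).** Take $\delta=\varepsilon/12$. In the far region, $\tau\ge(1+\varepsilon)\theta(y)$ gives $w_0\ge1/2+\varepsilon/12$, and $\tau\le(1-\varepsilon)\theta(y)$ gives $w_1\ge1/2+\varepsilon/12$. Both claims then follow from (F5).

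In the near region, which contains $|y|\le1$, (D2) follows from boundedness. Condition (D3) is vacuous there for large $C_\varepsilon$, because $\tau\le\theta(y)$ forces $\ell\le C|y|^{1-\gamma/\alpha}$.

**Condition (D1).** Take $\delta=1/100$. Only the far region remains. If $w_1\ge2/3$, then (F5) gives $|D_\tau^\star(y)-y|\le6b\ell$. Otherwise $w_0\ge0.31$.

In that case, let $|z|>\max(3b,|y|+b\ell)$ and move $z$ toward the origin at unit speed. The one-sided derivative of $|z-x|$ is at most $-1/2$ for $x\in\mathbb B(0,b)$, at most $0$ for $x\in\mathbb B(y,b\ell)$, and at most $1$ elsewhere. Its posterior average is at most $-0.155+0.02<0$, so $z$ is not a median. ∎

### B.2 One large jump, uniformly in the schedule

**Pathwise representation.** Set $\chi=1$ for the standard initialization and $\chi=0$ for the coupled one. With $W$ an independent Brownian motion in $\mathbb R^d$, define
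$$N(u)=W(S(u))+\chi\frac{S(u)}{S_T}\big(\sqrt{S'}G-W(S_T)\big),\qquad N_t=N(\tau_t).$$
Given $(S,S',N_T)$, this is a Brownian bridge evaluated along $S$. Hence, given also $N_t,\dots,N_T$, the variable $N_{t-1}$ has law $\mathcal N((1-\omega_t)N_t,\ \omega_tS_{t-1}\mathbf I_d)$. We may therefore realize (1) as $Z_t=N_t+M_t$, where
$$M_T=0,\qquad M_{t-1}=(1-\omega_t)M_t+\omega_tD_{\tau_t}(Z_t),\qquad Z_0=M_0. \tag{5}$$

Given $(S,S')$, an increment of $N$ over which $S$ increases by $s$ is centered Gaussian, with coordinate variance $s(1-\chi s/S_T)+\chi s^2S'/S_T^2$. Its coordinate standard deviation is at most
$$q(s):=\sqrt s+\chi s\sqrt{S'}/S_T.$$

**Jump intensity.** By (F4), the jumps of $N$ have intensity $du\,\nu_\sigma(y)dy$, where $\nu_\sigma=\nu$ if $\chi=0$. If $\chi=1$, inserting a jump $s$ changes $S_T$ into $s+S_T$, so
$$\nu_\sigma(y)=\int\mathbb E\,\phi_{VS_T+V^2S'}(y)\,\mu(ds)=:\Phi(|y|/\sigma)\,\nu(y),\qquad V=\frac{s}{s+S_T}. \tag{6}$$
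By scaling, $\Phi$ does not depend on $\sigma$.

**Lemma B.1.** For $\chi=1$, the function $\Phi$ is bounded, $\Phi(0+)=1$ and $\Phi(\infty)=\kappa_\alpha$.

*Proof.* Take $\sigma=1$ and put $\bar\mu(x)=\mu((x,\infty))$. Let $m_1(x)$, $m_2(x)$ and $m(x)$ be the $\mu\otimes\mathbb P$-measures of the events that $VS_T$, $V^2S'$ and their sum exceed $x$, respectively.

The substitution $s=xw$ gives
$$\frac{m_1(x)}{\bar\mu(x)}=\frac1{\bar\mu(1)}\int_1^\infty\mathbb P\Big(\frac{wS_T}{xw+S_T}>1\Big)\mu(dw).$$
This ratio is at most $1$, tends to $1$ as $x\to0$, and tends to $0$ as $x\to\infty$.

By (F1), $\mathbb P(V^2S'>x\mid V)/\bar\mu(x)$ is at most $CV^\alpha$. It tends to $0$ as $x\to0$ and to $V^\alpha$ as $x\to\infty$. Moreover,
$$\int\mathbb EV^\alpha\,\mu(ds)=\frac{2^\beta\beta\,\mathbb ES_T^{-\beta}}{\Gamma(1-\beta)}\int_0^\infty\frac{w^{\beta-1}\,dw}{(1+w)^{2\beta}}=\frac{\Gamma(\beta)}{\Gamma(1-\beta)\Gamma(2\beta)}=\kappa_\alpha.$$
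So $m_2/\bar\mu$ is bounded, with limits $0$ and $\kappa_\alpha$.

For every $\delta\in(0,1)$, we have $\max(m_1,m_2)(x)\le m(x)\le m_1(\delta x)+m_2((1-\delta)x)$. Hence $m/\bar\mu$ is bounded, with limits $1$ at zero and $\kappa_\alpha$ at infinity. Finally, for a unit vector $e$, Fubini's theorem gives
$$\Phi(a)=\frac{\int_0^\infty\partial_w\phi_w(e)\,m(a^2w)\,dw}{\int_0^\infty\partial_w\phi_w(e)\,\bar\mu(a^2w)\,dw}.$$
Since $\int_0^\infty|\partial_w\phi_w(e)|w^{-\beta}dw<\infty$, dominated convergence concludes. ∎

Now fix $1\le j\le T$, with $\tau_j\le\tau_T/2$ if $\chi=1$. Let $U$ be the time of the largest jump of $S$ in $(0,\tau_j]$, let $J$ be the jump of $N$ at $U$, and let $k$ satisfy $\tau_{k-1}<U\le\tau_k$. Define
$$\mathrm{Rem}=\max_{t<k}|N_t|+\sum_{t\le j,\ t\ne k}\omega_t|N_t|+(1-\omega_k)|N_k|+|N_k-J|,$$
$$\Xi=\sum_{t\le j}\omega_t\tau_t^{1/\alpha},\qquad \mathcal E(x)=(\tau_jx^{-\alpha})^2+\chi\,\tau_jx^{-\alpha}(\tau_j/\tau_T)^{1/2}.$$

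**Lemma B.2.** With $C=C(\alpha,d)$, for every $x>0$:

1. $\mathbb P(\sup_{v\le u}|N(v)|>x)\le Cux^{-\alpha}$ for all $u\le\tau_T$.
2. $\mathbb P(\mathrm{Rem}>x)\le C\mathcal E(x)$.
3. The law of $(U,J)$ is at most $\mathbf 1_{u\le\tau_j}\,du\,\nu_\sigma(y)dy$, and the difference has mass at most $C\mathcal E(x)$ on $\{|y|\ge x\}$.
4. $\mathbb E\,\Xi^2\le6\tau_j^{2/\alpha}$.

*Proof.* Put $\tilde S=S_T-S(\tau_T/2)$. It is independent of $S$ on $[0,\tau_T/2]$, and $\mathbb E\tilde S^{-p\beta}=C_p\tau_T^{-p}$ for $p>0$. We use two observations.

First, if $X\ge0$ has conditional $L^4$ norm at most $Q$ given $(S,S')$, then
$$\mathbb P(X>x)\le\mathbb E\min(1,Q^4/x^4)=\int_0^1\mathbb P(Q>xw^{1/4})\,dw.$$
So $X$ inherits from $Q$ any sum of power tail bounds with exponents below $4$.

Second, if $F\ge0$ is a function of $S$, then (F1) applied to $S'$ gives
$$\mathbb P(q(F)>x)\le\mathbb P(F>x^2/4)+C\chi\,\tau_Tx^{-\alpha}\,\mathbb E(F/S_T)^\alpha. \tag{7}$$

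*(1)* By Doob's inequality, the supremum has conditional $L^4$ norm at most $Cq(S(u))$. For $u\le\tau_T/2$,
$$\mathbb P(S(u)/S_T>w)\le\mathbb P(S(u)>w\tilde S)\le C(u/\tau_T)w^{-\beta}.$$
Integrating over $w\in(0,1)$ gives $\mathbb E(S(u)/S_T)^\alpha\le Cu/\tau_T$. This bound is trivial for $u>\tau_T/2$. Now apply (7).

*(2)* Let $S^\circ$ be $S_j$ minus its largest jump. Then $S_{k-1}$, $S_j-S_k$, and the increases of $S$ over $[0,U)$ and $(U,\tau_k]$ are each at most $S^\circ$. Also
$$\omega_t\sqrt{S_t}\le2\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big),\qquad\omega_tS_t=S_t-S_{t-1},\qquad(1-\omega_k)q(S_k)\le q(S_{k-1}).$$
By telescoping and the inequalities of Minkowski and Doob, $\mathrm{Rem}$ has conditional $L^4$ norm at most $Cq(S^\circ)$.

If $S^\circ>x$, then $S$ passes $x/2$ before time $\tau_j$ and gains more than $x/2$ afterwards, because the crossing jump is no larger than the largest one. The strong Markov property gives
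$$\mathbb P(S^\circ>x)\le\mathbb P(S_j>x/2)^2\le C\min(1,\tau_jx^{-\beta})^2.$$
If $\chi=1$, lowering the exponent to $3/2$ yields $\mathbb P(S^\circ>w\tilde S)\le C(\tau_j/\tau_T)^{3/2}w^{-3\beta/2}$. As $3\beta/2<\alpha$, we obtain $\mathbb E(S^\circ/S_T)^\alpha\le C(\tau_j/\tau_T)^{3/2}$. Then (7) gives $\mathbb P(q(S^\circ)>x)\le C\mathcal E(x)$, and the claim follows since $2\alpha<4$.

*(3)* By (F4), the law of $(U,J)$ is obtained from the jump intensity by inserting the indicator that no other jump of $S$ in $(0,\tau_j]$ exceeds $s$. This proves the domination. The complementary event has probability at most $C\min\{\tau_js^{-\beta},(\tau_js^{-\beta})^{1/2}\}$.

The variance of the inserted jump of $N$ is at most $s+\chi\min(1,s/\tilde S)^2S'$, which is independent of that event. A Gaussian vector with this variance has norm at least $x$ with probability at most
$$C\min(1,s^2/x^4)+C\chi\,\tau_Tx^{-\alpha}\min(1,s/\sigma^2)^\alpha.$$
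The missing mass is therefore at most
$$C\tau_j^2\int_0^\infty\frac{\min(1,s^2/x^4)}{s^{1+2\beta}}\,ds+C\chi\,\tau_j^{3/2}\tau_Tx^{-\alpha}\int_0^\infty\frac{\min(1,s/\sigma^2)^{\alpha}}{s^{1+3\beta/2}}\,ds.$$
The two integrals are constant multiples of $x^{-2\alpha}$ and $\tau_T^{-3/2}$.

*(4)* Put $c_t=(\tau_t/\tau_j)^{1/\alpha}\le(\tau_t/\tau_j)^{1/2}$. By (F2),
$$\sum_{t\le j}c_t\,\mathbb E\omega_t\le\sum_{t\le j}\frac{\tau_t-\tau_{t-1}}{\sqrt{\tau_t\tau_j}}\le2.$$
The $\omega_t$ are uncorrelated by (F2), and $(c_t\omega_t)^2\le c_t\omega_t$. Thus $\mathbb E(\sum_{t\le j} c_t\omega_t)^2\le2+4$. ∎

### B.3 Proof of Theorem 2.1

The properties of $\Phi$ are Lemma B.1. Fix $\varepsilon\in(0,1/4)$. By continuity and homogeneity of $\theta$, every sufficiently small $\eta\in(0,1/20)$ has the following property: if $|y|\ge r/2$ and $|z-y|\le6\eta r$, then
$$(1+\varepsilon)\theta(z)\le(1+2\varepsilon)\theta(y),\qquad(1-\varepsilon)\theta(z)\ge(1-2\varepsilon)\theta(y). \tag{8}$$
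Fix such an $\eta$, then a large $K$. Set $H=Kr^{\alpha-\gamma}$ and $j=\max\{t:\tau_t\le H\}$. Take $r$ large enough that $C_\varepsilon(1+H^{1/\alpha})\le\eta r$, and that $H\le\tau_T/2$ if $\chi=1$.

**Step 1: the steps above $H$ are negligible.** We claim that for large $r$,
$$\mathbb P(|M_j|>\eta r)\le\delta_Kr^{-\gamma},\qquad\text{where }\delta_K\to0\text{ as }K\to\infty. \tag{9}$$
By (5), $M_j$ is a convex combination of $0$ and the values $D_{\tau_t}(Z_t)$ for $t>j$. Let $\bar\theta=\max_{|y|=1}\theta(y)$. By (D2), if $\tau>H$ and $|D_\tau(y)|>C_\varepsilon$, then
$$|y|>1\quad\text{and}\quad H<\tau<2\bar\theta|y|^{\alpha-\gamma}.$$

- If $\gamma=\alpha$, this is impossible for $K>2\bar\theta$.
- If $\gamma>\alpha$, it forces $\tau<2\bar\theta$ and $|y|\le(2\bar\theta/K)^{1/(\gamma-\alpha)}r$. By (D1), $|D_\tau(y)|\le\eta r$ for large $K$ and $r$.
- If $\gamma<\alpha$ and $|M_j|>\eta r$, take the largest $t>j$ with $|D_{\tau_t}(Z_t)|>C_\varepsilon$. Then $|M_t|\le C_\varepsilon$, so $|N_t|>c\tau_t^{1/(\alpha-\gamma)}$ for large $r$. Apply Lemma B.2(1) on the blocks $(2^iH,2^{i+1}H]$. The probability of this event is at most
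$$C\sum_{i\ge0}(2^iH)^{-\gamma/(\alpha-\gamma)}\le CK^{-\gamma/(\alpha-\gamma)}r^{-\gamma}.$$

This proves (9). After enlarging $\delta_K$, homogeneity and dominated convergence also give
$$\int_{|y|\ge r,\ \theta(y)>H}\theta\,\nu_\sigma\le Cr^{-\gamma}\int_{|y|\ge1,\ \theta(y)>K}\theta\,\nu\le\delta_Kr^{-\gamma}. \tag{10}$$
If $j=0$, then (9) and (10) bound both the probability and the integral in (2) by $\delta_Kr^{-\gamma}$, which suffices. We now assume $j\ge1$.

**Step 2: the largest jump is kept or erased.** Let
$$\mathcal G=\{\max(|M_j|,\ \mathrm{Rem},\ C_\varepsilon\Xi)\le\eta r\}.$$
Our hypotheses give $\mathcal E(\eta r)=o(r^{-\gamma})$, and $H^{2/\alpha}/r^2=O(r^{-2\gamma/\alpha})=o(r^{-\gamma})$. By (9) and Lemma B.2,
$$\mathbb P(\mathcal G^c)\le(\delta_K+o(1))\,r^{-\gamma}.$$

From (5) and (D1),
$$\max(|M_{t-1}|,C_0)\le\max(|M_t|,C_0)+\omega_t\big(|N_t|+C_0\tau_t^{1/\alpha}\big).$$
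Sum this over $k<t\le j$ and over $t<k$, and use (5) at step $k$. On $\mathcal G$ we obtain
$$|M_k|\le3\eta r,\qquad|Z_k-J|\le4\eta r,\qquad|Z_0|\le\max\big(3\eta r,|D_{\tau_k}(Z_k)|\big)+2\eta r.$$
We distinguish three cases on $\mathcal G$.

(a) *$|J|<r/2$.* By (D1), $|Z_0|\le r/2+7\eta r<r$.

(b) *$|J|\ge r/2$ and $\tau_k>(1+2\varepsilon)\theta(J)$.* By (8) and (D2), $|Z_0|\le5\eta r<r$.

(c) *$|J|\ge r/2$ and $\tau_k\le(1-2\varepsilon)\theta(J)$.* At any step $t\le k$ with $|Z_t-J|\le6\eta r$, we have $|Z_t|\ge C_\varepsilon$, so (8) and (D3) give
$$|M_{t-1}-M_t-\omega_tN_t|\le C_\varepsilon\omega_t\tau_t^{1/\alpha}.$$
This applies at $t=k$. If it applies at steps $k,\dots,t+1$, then summing gives
$$|M_t-J|\le|M_k|+\mathrm{Rem}+C_\varepsilon\Xi\le5\eta r.$$
Hence $|Z_t-J|\le6\eta r$, and the induction continues. It ends with $|Z_0-J|\le5\eta r$.

**Step 3: counting the retained jumps.** For any $v>0$, the conditions $\tau_k\le v$ and $U\le\lfloor v\rfloor$ are equivalent. Set
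$$\mathcal A=\{J\in rB,\ U\le\lfloor\theta(J)\rfloor\}.$$
By Step 2, on $\mathcal G$ the events $\mathcal A$ and $\{Z_0\in rB\}$ can differ only in two situations:

- $\mathrm{dist}(J,r\partial B)\le5\eta r$ and $U\le\theta(J)$;
- $|J|\ge r/2$ and $\lfloor(1-2\varepsilon)\theta(J)\rfloor<U\le\lfloor(1+2\varepsilon)\theta(J)\rfloor$.

By Lemma B.2(3) and the boundedness of $\Phi$, their probabilities are at most $Cr^{-\gamma}b_\eta$ and $C\Theta_\varepsilon(r)$, where
$$b_\eta=\int_{\mathrm{dist}(y,\partial B)\le5\eta}\theta\nu,\qquad\Theta_\varepsilon(r)=\int_{|y|\ge r/2}\big(\lfloor(1+2\varepsilon)\theta\rfloor-\lfloor(1-2\varepsilon)\theta\rfloor\big)\nu.$$
The same lemma gives
$$\mathbb P(\mathcal A)=\int_{rB}\min(\lfloor\theta\rfloor,\tau_j)\,\nu_\sigma+o(r^{-\gamma}).$$
The minimum equals $\lfloor\theta\rfloor$ wherever $\theta\le H$. By (10), removing it costs at most $\delta_Kr^{-\gamma}$.

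**Step 4: ties.** We claim that $\lim_{\varepsilon\to0}\limsup_r r^\gamma\Theta_\varepsilon(r)=0$. For $\gamma=\alpha$, this is Assumption 2.3 in polar coordinates.

For $\gamma\ne\alpha$, put $I(a)=\int_{|y|\ge a}\lfloor\theta\rfloor\nu$. With $\lambda=(1\pm2\varepsilon)^{1/(\alpha-\gamma)}$, a dilation gives
$$\int_{|y|\ge a}\lfloor(1\pm2\varepsilon)\theta\rfloor\,\nu=\lambda^\alpha I(\lambda a).$$
Since $\lfloor\theta\rfloor\le\theta$, we have $I(a)\le Ca^{-\gamma}$ and $|I(\lambda a)-I(a)|\le C|\lambda^{-\gamma}-1|a^{-\gamma}$ for every schedule. The claim follows.

**Final bound.** Combining these steps,
$$\limsup_{r\to\infty}\ r^\gamma\Big|\mathbb P(Z_0\in rB)-\int_{rB}\lfloor\theta\rfloor\nu_\sigma\Big|\le2\delta_K+Cb_\eta+C\limsup_{r\to\infty}r^\gamma\Theta_\varepsilon(r).$$
Let $K\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. Here $b_\eta\to0$ because $\partial B$ is closed, null and bounded away from the origin. ∎

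### B.4 Proof of Corollary 2.1

By Proposition 2.1, equation (3) holds with training factor $1$. For each $\xi$, the schedule factor tends to $1$, and the initialization factor tends to $1$ or $\kappa_\alpha$ according to the case. Bounded convergence gives both items.

Suppose the first iterated limit fails. Then there are $r_i\to\infty$ and, for each $i$, arbitrarily large $n_i$ with $|R_{n_i}(r_i)-1|\ge c>0$. Choose $n_i\to\infty$ so that $\tau_1\le r_i^{\alpha-\gamma}/i$ and $\sigma\ge ir_i$. This contradicts the two items.

Suppose the second fails. Then there are $n_i\to\infty$ and, for each $i$, arbitrarily large $r_i$ with $|R_{n_i}(r_i)-\kappa_\alpha|\ge c>0$. Choosing $r_i\ge i\sigma$ contradicts the second item. ∎

### B.5 Proof of Theorem 2.2

Put $f(v)=\lfloor v\rfloor/v$. By (3),
$$R(r)=\mathbb Ef\big(r^{\alpha-\gamma}\theta^\star(\xi)\big)+o(1).$$
For $\gamma\ne\alpha$, Theorem 2.1 holds along every family of schedules, so the remainder is uniform over schedules. Choose $r_\varepsilon$ so that it is at most $\varepsilon/2$ in absolute value for $r\ge r_\varepsilon$.

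**Upper bound.** Since $\mathbb P(|\xi|>x)\le Cx^{-\gamma}$, there is $K\le C\varepsilon^{-C}$ with $\mathbb P(\theta^\star(\xi)\notin[1/K,K])\le\varepsilon/4$. Take a geometric grid of ratio $1+\varepsilon/4$ spanning all the intervals $r^{\alpha-\gamma}[1/K,K]$ for $r\in[r_0,r_1]$. It has at most $C(\Lambda+\log(1/\varepsilon))/\varepsilon$ points, and $1-\varepsilon/2\le\mathbb Ef\le1$.

For $\gamma=\alpha$, this grid does not depend on $r_0$ or $r_1$. At most countably many level sets of $\theta^\star$ have positive measure on the sphere, so the grid can be placed to satisfy Assumption 2.3. We then choose $r_\varepsilon$ for this fixed grid.

**Lower bound.** Assume $\gamma\ne\alpha$, since otherwise there is nothing to prove. An admissible schedule has $\mathbb E(1-f)\le2\varepsilon$ throughout $[r_0,r_1]$.

Fix $\xi$. As $\log r$ ranges over $[\log r_0,\log r_1]$, the logarithm of the argument of $f$ sweeps an interval of length $\Lambda$ at constant speed. The grid cuts this interval into at most $T+1$ pieces. On a piece of length $a$, the integral of $1-f$ is at least
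$$\psi(a)=\int_0^a(1-e^{-x})\,dx\ge\tfrac13a\min(a,1).$$
Since $\psi$ is convex and $\psi(0)=0$, the average of $1-f$ is at least $\frac13\min(\Lambda/(T+1),1)$. Taking the expectation over $\xi$ and using $\varepsilon<1/6$ gives $\Lambda/(T+1)\le6\varepsilon$. ∎

### B.6 Proof of Proposition 2.2

**The denoiser.** Put $\lambda_t=\theta^\star/(\theta^\star+\tau_t)$, which depends only on the direction. By (F3), the region $|x|>2|y|$ contributes at most $C\int_{|x|>2|y|}|x|\,\pi(dx)=o(1)$ to the posterior mean as $|y|\to\infty$. Thus (4) gives
$$D_{\tau_t}(y)=\lambda_t(y)\,y+o(|y|).$$
Being continuous, $D_{\tau_t}$ also has at most linear growth.

**The sampler.** Apply Lemma B.2 with $\chi=0$ and $j=T$. Outside an event of probability $o(r^{-\alpha})$, we have $\mathrm{Rem}\le r^{3/4}$. Since the schedule is fixed, (5) and linear growth give $M_k=O(r^{3/4})$. Likewise, $Z_k-J$ and $(1-\omega_k)J$ are $O(r^{3/4})$.

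The maps $y\mapsto\lambda_t(y)y$ are continuous and homogeneous of degree one. Iterating (5) therefore gives, with a deterministic error bound,
$$Z_0=P_k(J)\,J+o(r+|J|),\qquad P_t=\lambda_t\prod_{l<t}\big(1-\omega_l(1-\lambda_l)\big).$$
For any $\delta>0$ and large $r$, the event $|Z_0|>r$ then forces $(P_k(J)+\delta)|J|>r$. Inserting a jump in step $t$ does not change $\omega_l$ for $l<t$. So (F4) and the homogeneity of $\nu$ give
$$\mathbb P(|Z_0|>r)\le\int_{|y|>r}\sum_{t=1}^T(\tau_t-\tau_{t-1})\,\mathbb E(P_t(y)+\delta)^\alpha\ \nu(y)\,dy+o(r^{-\alpha}).$$

**The constant.** The product in $P_t$ lies in $[0,1]$, and $\alpha>1$. By (F2),
$$\mathbb EP_t^\alpha\le\lambda_t^\alpha\prod_{l<t}\frac{\theta^\star+\tau_{l-1}}{\theta^\star+\tau_l}=\lambda_t^\alpha\lambda_{t-1}.$$
Since $(\tau_t-\tau_{t-1})\lambda_t\lambda_{t-1}=\theta^\star(\lambda_{t-1}-\lambda_t)$,
$$\sum_t(\tau_t-\tau_{t-1})\,\mathbb EP_t^\alpha\le\theta^\star\sum_t(\lambda_{t-1}-\lambda_t)\lambda_t^{\alpha-1}\le\theta^\star\int_0^1\lambda^{\alpha-1}d\lambda=\frac{\theta^\star}{\alpha}.$$
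Divide by $\pi(|y|>r)\sim\int_{|y|>r}\theta^\star\nu$, and let $r\to\infty$ and then $\delta\to0$. ∎

## C Useful technical results

**(F1) Stable subordinator** (Sato, 1999). The variable $S(u)$ has the law of $u^{1/\beta}S(1)$. We have $\mathbb P(S(u)>x)\le Cux^{-\beta}$, and $\mathbb P(S(1)>x)\sim\mu((x,\infty))$ as $x\to\infty$. All negative moments of $S(1)$ are finite, and $\mathbb ES(1)^{-\beta}=2^{-\beta}/\Gamma(1+\beta)$.

**(F2) Reverse weights.** We have $\mathbb E[\omega_t\mid S_t,\dots,S_T]=1-\tau_{t-1}/\tau_t$. Indeed, exchangeability of increments gives $\mathbb E[S(u)/S_t\mid S_t,\dots,S_T]=u/\tau_t$ for rational $u/\tau_t\le1$, and monotonicity extends this to all $u\le\tau_t$. By successive conditioning, the expectation of a product of distinct weights factorizes.

**(F3) Stable density** (Blumenthal and Getoor, 1960, and scaling). The density $p_\tau(y)$ lies between two positive constant multiples of $\tau(\tau^{1/\alpha}+|y|)^{-d-\alpha}$. Moreover, $p_\tau(y)/(\tau\nu(y))\to1$ as $|y|/\tau^{1/\alpha}\to\infty$.

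**(F4) Mecke formula** (Last and Penrose, 2017, Theorem 4.1). The jumps of $S$ form a Poisson process $\mathcal P$ with intensity $du\,\mu(ds)$. For measurable $F\ge0$,
$$\mathbb E\sum_{(u,s)\in\mathcal P}F(u,s,\mathcal P)=\iint\mathbb EF\big(u,s,\mathcal P\cup\{(u,s)\}\big)\,du\,\mu(ds).$$

**(F5) Majority property of the median** (classical; see Minsker, 2015). If a probability measure with finite first moment gives mass $w>1/2$ to $\mathbb B(c,a)$, then each geometric median $z$ satisfies $|z-c|\le2a/(2w-1)$. Indeed, comparing the objective at $z$ and at $c$ gives $0\ge w(|z-c|-2a)-(1-w)|z-c|$.
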